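# Entanglement-Assisted Transmission of a Bit over Random Channels with Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transmission of one bit by a single use of a random classical channel when the sender and receiver share entanglement. The channel has $n$ inputs and $\lceil\gamma n\rceil$ outputs. Its rows are obtained by normalizing i.i.d. nonnegative, nonconstant weights of finite variance. The dimension $d$ of the entanglement satisfies $d\to\infty$ and $d=o(\sqrt n)$. We prove that the optimal success probability converges almost surely, and that for every such weight distribution the limit is strictly larger than without entanglement. If the weights are fair coin flips, entanglement raises the limit from $3/4$ to exactly $1/2+1/\pi$. This value is approached by asymptotically free measurements and is not reached in any fixed dimension. The converse holds for arbitrary shared states and rests on a sharp trace norm inequality with constant $4/\pi$. For maximally entangled states we determine the limit for all two-valued weights.

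## 1. Introduction

A discrete memoryless channel with input alphabet $[n]$ and output alphabet $[m]$ is a stochastic matrix $\mathsf W\in[0,1]^{n\times m}$. Shared entanglement does not increase its capacity [2], but it can improve a single use of it [3, 4]. In the simplest such task, the sender holds a uniform bit, measures her half of a state on $\mathbb C^d\otimes\mathbb C^d$ in a way that depends on the bit, and sends the outcome through $\mathsf W$. The receiver measures his half in a way that depends on the channel output, and guesses the bit. We write the optimal success probability as $(1+\beta_d(\mathsf W))/2$ and call $\beta_d(\mathsf W)$ the *bias*. The unassisted case is $d=1$.

A *strategy* is a family $(\rho_x,\sigma_x)_{x\in[n]}$ of positive semidefinite $d\times d$ matrices with
$$\sum_x\rho_x=\sum_x\sigma_x=:\rho,\qquad \operatorname{tr}\rho=1 .$$
These are the receiver's unnormalized states when the letter $x$ is sent, for the two values of the bit. Let $\mathcal S_{n,d}$ be the set of strategies and put $D_x:=\rho_x-\sigma_x$. Optimizing the receiver's measurements in [5, Eqs. (2), (3)] gives
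$$\beta_d(\mathsf W)=\max_{\mathcal S_{n,d}}\ \frac12\sum_{y\in[m]}\Big\|\sum_{x\in[n]}\mathsf W_{x,y}D_x\Big\|_1 .\tag{1}$$

In this paper we ask whether entanglement helps on a typical channel, and by how much. We use the model of Sutter, Sutter and Lygeros [1], in which the rows of $\mathsf W$ are normalized i.i.d. weights $V$ and $m=\lceil\gamma n\rceil$. They identified the limit of the capacity as $\mathrm{Ent}(V)/\mathbb E[V]$.

For nonconstant weights of finite variance, and for $d\to\infty$ with $d=o(\sqrt n)$, Theorem 2.3 shows that the bias also has a deterministic limit, and that this limit always exceeds the unassisted one. Without entanglement, the receiver compares two independent copies of $V$. With entanglement, he can compare two *freely* independent copies, and these are further apart on average. For fair coin flips, Theorem 2.4 shows that nothing better is possible in this range of $d$, so that entanglement multiplies the bias by exactly $4/\pi$.

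Prevedel et al. [4] found a channel with four inputs on which entanglement helps in this task. Hemenway et al. [5] proved that protocol optimal for $d=2$. They also bounded the gain in bias on any channel by a factor $\frac12+\frac1{\sqrt2}\approx1.207$ for quantum devices with binary inputs and outputs, and by a factor $2$ for non-signalling devices. Semidefinite upper bounds were developed in [6]. A quantum advantage on random instances is known for XOR games [7] and for a class of multiple access channels with state [8], and free observables were used for Bell inequalities in [9]. We know of no earlier evaluation of (1) for random channels.

Classical and free convolution have been compared for logarithmic potentials at real points [10] and for functions with nonnegative fourth derivative [11]. Neither class contains the absolute value, which is what we need. Our converse is close in spirit to the conjectured optimality of free spectra for random subframes [12]. Its main difficulty is that the shared state need not be maximally entangled.

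*Notation.*— We write $\log$ and $\ln$ for the binary and natural logarithms, and $a\wedge b$ for the minimum. The Schatten norms are $\|\cdot\|_p$, the operator norm is $\|\cdot\|$, and $I$ is the identity matrix. The Cauchy transform of a law $\nu$ is $G_\nu(z)=\int(z-s)^{-1}\nu(ds)$, and $\boxplus$ denotes free additive convolution. The letters $c,C$ denote positive absolute constants that may change from line to line. We repeatedly use
$$|s|=\frac1\pi\int_0^\infty\ln\Big(1+\frac{s^2}{t^2}\Big)dt=\frac2\pi\int_0^\infty\big(\ln|it-s|-\ln t\big)\,dt .\tag{2}$$

*Structure.*— Section 2 states the main results and proves convergence and strict advantage. Section 3 proves the converse. Section 4 treats maximally entangled states, and Section 5 the dependence on the dimension.

## 2. Asymptotic Bias

Let $(V_{x,y})_{x,y\ge1}$ be i.i.d. copies of a nonnegative random variable $V$, and set $\mathsf W^{(n)}_{x,y}:=V_{x,y}/\sum_{k\in[m]}V_{x,k}$. A row of zeros is replaced by the uniform distribution.

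**Assumption 2.1.** $V$ is not almost surely constant, $\mathbb E[V^2]<\infty$, and $\mathbb E[V]=1$.

The last condition is only a normalization.

**Assumption 2.2.** $m=\lceil\gamma n\rceil$ for a fixed $\gamma>0$.

Let $V',V_1,V_2,\dots$ be further independent copies of $V$, and let $\mu$ and $\check\mu$ be the laws of $V$ and $-V$. Define
$$b_d:=\sup_n\max_{\mathcal S_{n,d}}\frac12\,\mathbb E\Big\|\sum_xV_xD_x\Big\|_1,\qquad b_\infty:=\sup_db_d,\qquad b_{\rm free}:=\frac12\int|s|\,(\mu\boxplus\check\mu)(ds).$$

**Theorem 2.3 (Asymptotic bias).** *Under Assumptions 2.1 and 2.2 the following hold.*

*(i) For fixed $d$, $\beta_d(\mathsf W^{(n)})\to b_d$ almost surely. If $d_n\to\infty$ and $d_n=o(\sqrt n)$, then $\beta_{d_n}(\mathsf W^{(n)})\to b_\infty$ almost surely.*

*(ii) $b_\infty\ge b_{\rm free}>b_1=\frac12\mathbb E|V-V'|$.*

*(iii) $b_\infty\le1.38\,b_1$.*

*Proof.* See Sections 2.1 and 3.2. ∎

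We speak of *fair coin weights* if $V$ is uniform on $\{0,2\}$. The channel then outputs a uniform neighbour of its input in a uniformly random bipartite graph.

**Theorem 2.4 (Fair coin weights).** *For fair coin weights, $b_1=1/2$ and $b_\infty=b_{\rm free}=2/\pi$. Hence, under Assumption 2.2, the optimal success probability converges almost surely to $3/4$ without entanglement, and to*
$$\frac12+\frac1\pi\approx0.818$$
*with entanglement of dimension $d_n\to\infty$, $d_n=o(\sqrt n)$.*

*Proof.* See Section 3.2. ∎

**Remark 2.5 (Non-signalling assistance).** The non-signalling bias is the $\ell^1$-radius of the set of rows [5, Proposition 4]. It is therefore at least $\sum_y\min_{q\in\mathbb R}\frac1n\sum_x|\mathsf W_{x,y}-q|$. For fair coin weights, asymptotically half the entries of each column vanish and the others equal $(2+o(1))/m$, so this bound tends to $1$. The unassisted, entangled and non-signalling success probabilities thus tend to $3/4$, $1/2+1/\pi$ and $1$.

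**Example 2.6 (One entangled pair).** Take fair coin weights and a maximally entangled pair of qubits. Depending on her bit, the sender measures in the computational or the Hadamard basis, using four different letters for the outcomes. Then $\mathbb E\|\sum_xV_xD_x\|_1=(3+\sqrt2)/4$, which already gives the success probability $(11+\sqrt2)/16\approx0.776$.

**Example 2.7 (Uniformly random channel).** For exponential weights, $\mathsf W^{(n)}$ is uniform on the set of stochastic matrices and $\mathbb E|V-V'|=1$. The unassisted success probability tends to $3/4$. The assisted limit $(1+b_\infty)/2$ lies in $(0.75,\,0.845]$.

The following picture explains Theorem 2.4. Suppose that the state is maximally entangled and the sender uses two orthonormal bases. The channel output attaches a random sign to each basis vector. This produces two reflections $A$ and $B$, and the bias is the average of $\|A-B\|_1/2d$. If the bases coincide, the eigenvalues of $A-B$ are $0$ and $\pm2$, with mean modulus $1$. If the bases are generic, the eigenvalues follow the arcsine law on $[-2,2]$, with mean modulus $4/\pi$. Anticommuting reflections would be better still, but the bases must be fixed before the signs are known.

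### 2.1 Proof of Theorem 2.3(i) and (ii)

The first step is a law of large numbers that is uniform over strategies.

**Lemma 2.8.** *Under Assumptions 2.1 and 2.2, if $d_n=o(\sqrt n)$, then almost surely*
$$\sup_{\mathcal S_{n,d_n}}\bigg|\sum_y\Big\|\sum_x\mathsf W^{(n)}_{x,y}D_x\Big\|_1-\mathbb E\Big\|\sum_xV_xD_x\Big\|_1\bigg|\to0 .$$

*Proof.* See Appendix A. ∎

Padding with zeros shows that the maximum in the definition of $b_d$ is nondecreasing in $n$ and $d$. Lemma 2.8 therefore gives (i).

For $d=1$ a strategy is a pair of probability vectors. The objective is convex, so point masses are optimal and $b_1=\frac12\mathbb E|V-V'|$. The next two lemmas complete (ii).

**Lemma 2.9.** *$b_\infty\ge b_{\rm free}$, and strategies with $\rho=I/d$ suffice for this bound.*

*Proof.* Let $U$ be a Haar unitary. For $x\in[d]$ put $\rho_x=e_xe_x^*/d$ and $\sigma_{d+x}=Ue_xe_x^*U^*/d$, and let all other matrices vanish. Then
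$$d\sum_xV_xD_x=\operatorname{diag}(V_1,\dots,V_d)-U\operatorname{diag}(V_{d+1},\dots,V_{2d})U^* .$$
Since $\mu$ has a finite mean, the empirical spectral law of this matrix converges weakly in probability to $\mu\boxplus\check\mu$ [16]. Test it against $|s|\wedge K$, and let $d\to\infty$ and then $K\to\infty$. For each $d$, some $U$ does at least as well as the average. ∎

In particular $b_{\rm free}\le b_\infty\le1$, so $\mu\boxplus\check\mu$ has a finite mean. Note that the sender's measurements do not depend on the realization of the channel.

**Lemma 2.10.** *Under Assumption 2.1, $b_{\rm free}>\frac12\mathbb E|V-V'|$.*

*Proof.* Put $\nu=\mu\boxplus\check\mu$. By the subordination theorem [17], there is a unique pair of analytic self-maps $\omega_1,\omega_2$ of the upper half-plane with $\omega_j(it)/it\to1$ as $t\to\infty$ and
$$G_\mu(\omega_1(z))=G_{\check\mu}(\omega_2(z))=1/F(z),\qquad F(z):=\omega_1(z)+\omega_2(z)-z .$$
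Moreover, $G_\nu=1/F$ and $\operatorname{Im}\omega_j(z)\ge\operatorname{Im}z$. It follows that
$$\int\ln|z-s|\,\nu(ds)=\mathbb E\ln|\omega_1-V|+\mathbb E\ln|\omega_2+V|-\ln|F| .\tag{3}$$
Indeed, with complex logarithms both sides have derivative $1/F$, and both sides of (3) equal $\ln t+o(1)$ at $z=it$ as $t\to\infty$.

Uniqueness gives $\omega_2(z)=-\overline{\omega_1(-\bar z)}$. Fix $z=it$ and write $\omega_1=p+iq$, where $q\ge t$. Then $\omega_2=-p+iq$ and $F=i(2q-t)$. For real $v$ define
$$\xi_t(v):=1-\frac F{\omega_1-v}=\frac{p-v-i(q-t)}{p-v+iq}.$$
We have $|\xi_t(v)|<1$, $\mathbb E\,\xi_t(V)=0$ and $\overline{\xi_t(v)}=1-F/(\omega_2+v)$. Expanding the product gives
$$F\cdot(it-v+v')=(\omega_1-v)\big(1-\xi_t(v)\overline{\xi_t(v')}\big)(\omega_2+v').\tag{4}$$
By (3) and (4),
$$\int\ln|it-s|\,\nu(ds)-\mathbb E\ln|it-V+V'|=-\mathbb E\ln\big|1-\xi_t(V)\overline{\xi_t(V')}\big|=\sum_{k\ge1}\frac{|\mathbb E\,\xi_t(V)^k|^2}k .\tag{5}$$
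For the last step, put $w=\xi_t(V)\overline{\xi_t(V')}$, expand $\ln|1-rw|$ for $r<1$, and let $r\uparrow1$. Dominated convergence applies because $|1-w|/2\le|1-rw|\le2$, and $\ln|1-w|$ is integrable by (4).

Suppose that the series in (5) vanishes for some $t$. Then $\mathbb E(1-\xi_t(V))^k=1$, that is, $\mathbb E(\omega_1-V)^{-k}=F^{-k}$, for all $k\ge1$. Comparing Taylor series at $\omega_1$ gives $G_\mu(\zeta)=1/(\zeta-p+i(q-t))$. So $\mu$ is a Cauchy law or a point mass, and both are excluded.

Thus (5) is positive for every $t>0$. Integrating it with (2) proves the lemma. ∎

## 3. A Sharp Trace Norm Inequality

The converse follows from an inequality that holds in every dimension and for every number of letters.

**Theorem 3.1 (Trace norm inequality).** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. Every strategy satisfies*
$$\mathbb E\Big\|\sum_x\varepsilon_x(\rho_x-\sigma_x)\Big\|_1\le\frac4\pi ,$$
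*and the constant is optimal. For i.i.d. signs with mean $a$, where $0<|a|<1$, the inequality holds with right-hand side $\frac4\pi(1-a^2)\operatorname{artanh}(a)/a$.*

We need two preparatory lemmas. The first is a form of the familiar log-concavity of determinants along positive semidefinite directions. Such directions play a similar role for the expected determinants in [15].

**Lemma 3.2.** *Let $s_1,\dots,s_k$ be independent random variables with values in compact intervals $J_1,\dots,J_k$. Let $A(s)=A_0+\sum_js_jA_j$ and $B(s)=B_0+\sum_js_jB_j$, where $A_0,B_0$ are Hermitian and $A_j,B_j\ge0$ for $j\ge1$. If $\|A(s)\|\,\|B(s)\|<1$ on $\prod_jJ_j$, then*
$$\mathbb E\ln|\det(I-A(s)B(s))|\le\ln|\det(I-A(\mathbb Es)B(\mathbb Es))| .$$

*Proof.* The Hermitian matrix $H=\begin{pmatrix}A(s)&I\\I&B(s)\end{pmatrix}$ satisfies $|\det H|=|\det(I-A(s)B(s))|\neq0$ on the box. With $E_j=A_j\oplus B_j\ge0$,
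$$\partial_{s_j}^2\ln|\det H|=-\operatorname{tr}\big[(H^{-1}E_j)^2\big]=-\|E_j^{1/2}H^{-1}E_j^{1/2}\|_2^2\le0 .$$
Apply Jensen's inequality to one coordinate at a time. ∎

The second lemma comes from Hua's matrix identity [13].

**Lemma 3.3.** *Let $A,B$ be Hermitian contractions and let $M$ be normal with $\|M\|<1$. Put $R=I-M^*M$ and $K=R^{-1/2}(MA-BM)R^{-1/2}$. Then*
$$\det(R)^2\det(I+KK^*)\le|\det(I-AM^*BM)|^2 .$$

*Proof.* With $N=MA-BM$,
$$\begin{pmatrix}I&MA\\M^*B&I\end{pmatrix}\begin{pmatrix}I&-BM\\-AM^*&I\end{pmatrix}=\begin{pmatrix}R_1&N\\-N^*&R_2\end{pmatrix},$$
where $R_1=I-MA^2M^*\ge R$ and $R_2=I-M^*B^2M\ge R$. The determinant on the left is $|\det(I-AM^*BM)|^2$. The determinant on the right equals
$$\det R_2\,\det(R_1+NR_2^{-1}N^*)=\det R_1\,\det(R_2+N^*R_1^{-1}N),$$
so it is nondecreasing in each of $R_1$ and $R_2$. At $R_1=R_2=R$ it equals $\det(R)^2\det(I+KK^*)$. ∎

### 3.1 Proof of Theorem 3.1

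Restricting to the support of $\rho$, we may assume $\rho>0$. Put
$$A_x=\rho^{-1/2}\rho_x\rho^{-1/2},\qquad B_x=\rho^{-1/2}\sigma_x\rho^{-1/2},\qquad A=\sum_x\varepsilon_xA_x,\qquad B=\sum_x\varepsilon_xB_x .$$
Since $\sum_xA_x=\sum_xB_x=I$, both $A$ and $B$ are Hermitian contractions for all $\varepsilon\in[-1,1]^n$. The matrix to be bounded is
$$Z:=\sum_x\varepsilon_xD_x=\rho^{1/2}(A-B)\rho^{1/2}.$$

Fix $t>0$. Let $L$ be the function of $\rho$ determined by
$$0<L<I,\qquad L^{-1}-L=t\rho^{-1},$$
and put $R=I-L^2$. Then $R^{-1}L=\rho/t$.

If $\rho$ is a multiple of the identity, Lemma 3.3 applies directly to $K=Z/t$. In general it does not, and we use complex interpolation, in the manner of the proofs of trace inequalities in [14]. On the strip $0\le\operatorname{Re}z\le1$ define
$$K(z)=R^{-1/2}\big(L^zAL^{1-z}-L^{1-z}BL^z\big)R^{-1/2},\qquad\varphi(z)=\mathbb E\ln\det\big(I+K(z)K(z)^*\big).$$
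Then $K(1/2)=Z/t$.

By the Cauchy–Binet formula, $\det(I+KK^*)$ is one plus the sum of the squared moduli of the minors of $K$. These minors are holomorphic in $z$ and bounded on the strip. Hence $\varphi$ is continuous, bounded and subharmonic.

For $z=1+is$ put $M=L^{1+2is}$. Then $M^*M=L^2$ and
$$K(z)=L^{-is}\,R^{-1/2}(MA-BM)R^{-1/2}\,L^{-is}.$$
The outer factors are unitary. We apply Lemma 3.3, and then Lemma 3.2 with the positive semidefinite coefficients $A_x$ and $M^*B_xM$. Writing $a=\mathbb E\varepsilon_x$, we have $\mathbb EA=aI$ and $\mathbb E[M^*BM]=aL^2$. This gives
$$\varphi(1+is)\le2\ln\det(I-a^2L^2)-2\ln\det(I-L^2).$$
Because $K(z)^*=K(1-\bar z)$, the same bound holds on the line $\operatorname{Re}z=0$. The maximum principle for bounded subharmonic functions on a strip, applied at $z=1/2$, yields
$$\mathbb E\ln\det(I+Z^2/t^2)\le2\ln\det(I-a^2L^2)-2\ln\det(I-L^2)=2\sum_{k\ge1}\frac{1-a^{2k}}k\operatorname{tr}L^{2k}.\tag{6}$$

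It remains to integrate over $t$. For an eigenvalue $r$ of $\rho$, the corresponding eigenvalue $\ell$ of $L$ satisfies $t=r(\ell^{-1}-\ell)$. Therefore
$$\int_0^\infty\operatorname{tr}L^{2k}\,dt=\operatorname{tr}\rho\int_0^1\ell^{2k}(1+\ell^{-2})\,d\ell=\frac{4k}{4k^2-1}.$$
By (2) and (6),
$$\mathbb E\|Z\|_1\le\frac8\pi\sum_{k\ge1}\frac{1-a^{2k}}{4k^2-1}.$$
The sum equals $1/2$ for $a=0$, and $(1-a^2)\operatorname{artanh}(a)/(2a)$ otherwise.

For optimality, take $V=1+\varepsilon$ with a uniform sign $\varepsilon$. Since $\sum_xD_x=0$, we have $\sum_xV_xD_x=Z$. Here $\mu\boxplus\check\mu$ is the arcsine law on $[-2,2]$, whose mean modulus is $4/\pi$. Lemma 2.9 shows that this value is approached. ∎

### 3.2 Proof of Theorems 2.4 and 2.3(iii)

For fair coin weights, Theorem 3.1 and the last paragraph of its proof give $b_\infty=b_{\rm free}=2/\pi$. Moreover $\mathbb E|V-V'|=1$. Together with Theorem 2.3(i), this proves Theorem 2.4.

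For general $V$, let $\varepsilon_x^s=2\cdot\mathbf 1\{V_x>s\}-1$ and $a_s=\mathbb E\varepsilon^s_x$. From $V_x=\int_0^\infty\mathbf 1\{V_x>s\}\,ds$ and $\sum_xD_x=0$ we obtain
$$\mathbb E\Big\|\sum_xV_xD_x\Big\|_1\le\frac12\int_0^\infty\mathbb E\Big\|\sum_x\varepsilon^s_xD_x\Big\|_1ds,\qquad\mathbb E|V-V'|=\frac12\int_0^\infty(1-a_s^2)\,ds .\tag{7}$$
Subtracting the more likely sign from every $\varepsilon_x^s$ shows that the first integrand is at most $2(1-|a_s|)$. Combined with Theorem 3.1, this bounds the first integrand by the second one times
$$\min\Big\{\frac4\pi\,\frac{\operatorname{artanh}|a_s|}{|a_s|},\ \frac2{1+|a_s|}\Big\}.$$
The first term increases in $|a_s|$ and the second decreases. Both are below $1.38$ at $|a_s|=0.45$, which proves (iii). ∎

## 4. Maximally Entangled States

Let $b^{\rm me}$ be defined like $b_\infty$, using only strategies with $\rho=I/d$. By Lemma 2.8, it is the almost sure limit of the optimal bias over maximally entangled states of dimension at most $d_n$, whenever $d_n\to\infty$ and $d_n=o(\sqrt n)$. For this resource we can treat all two-valued weights and identify the most favourable weight distribution.

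**Theorem 4.1 (Maximally entangled states).** *Let Assumption 2.1 hold.*

*(i) If $V$ takes two values, with probabilities $(1\pm a)/2$, then*
$$b^{\rm me}=b_{\rm free}=b_1\cdot\frac4\pi\int_0^{\pi/2}\frac{\sin^2\theta\,d\theta}{\sqrt{\sin^2\theta+a^2\cos^2\theta}} .$$

*(ii) In general $b_1<b^{\rm me}\le\frac4\pi b_1$, with equality if and only if $V$ is uniform on two points.*

*Proof.* (i) Let $u<w$ be the two values. By Lemma 2.9 it suffices to bound $b^{\rm me}$ from above. For a strategy with $\rho=I/d$, put $A=d\sum_xV_x\rho_x$ and $B=d\sum_xV_x\sigma_x$. Their spectra lie in $[u,w]$.

Conditionally on $(A,B)$, round each eigenvalue of $A$ and of $B$ independently to $u$ or $w$, preserving its mean. Call the results $\hat A$ and $\hat B$. By convexity, $\mathbb E\|A-B\|_1\le\mathbb E\|\hat A-\hat B\|_1$.

Fix $t$ and use the notation of Lemma 2.10. Since $\xi_t(V)$ is centred and $\mathbb EV=1$, on $\{u,w\}$ we have $\xi_t(v)=\kappa(v-1)$ for some $\kappa\in\mathbb C$. In particular $|\kappa(v-1)|<1$ on $[u,w]$. Identity (4) remains valid for matrices, with the factors in the order written. Hence
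$$\begin{aligned}\ln|\det(it-\hat A+\hat B)|={}&\operatorname{tr}\ln|\omega_1-\hat A|+\operatorname{tr}\ln|\omega_2+\hat B|-d\ln|F|\\&+\ln\big|\det\big(I-|\kappa|^2(\hat A-I)(\hat B-I)\big)\big| .\end{aligned}$$
Every function on $\{u,w\}$ is affine, and $\mathbb E\hat A=\mathbb E\hat B=I$. By (3), the first three terms on the right have total expectation $d\int\ln|it-s|\,\nu(ds)$. The last term has nonpositive expectation by Lemma 3.2, applied first to the rounding and then to the $V_x$. Integrating with (2) gives $\mathbb E\|\hat A-\hat B\|_1\le2d\,b_{\rm free}$. Thus $b^{\rm me}=b_{\rm free}$.

To evaluate $b_{\rm free}$, let $P,Q$ be free projections with trace $\tau(P)=\tau(Q)=(1+a)/2$. Then $(P-Q)^2=PQ^\perp P+P^\perp QP^\perp$, and the two summands have orthogonal supports. Apart from an atom at zero, each has spectral density $\sqrt{(1-\lambda)(\lambda-a^2)}/(2\pi\lambda(1-\lambda))$ on $[a^2,1]$; see [18]. The substitution $\lambda=\sin^2\theta+a^2\cos^2\theta$ gives
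$$\tau|P-Q|=\frac{2(1-a^2)}\pi\int_0^{\pi/2}\frac{\sin^2\theta\,d\theta}{\sqrt{\sin^2\theta+a^2\cos^2\theta}} .$$
Now use $b_{\rm free}=\frac12(w-u)\,\tau|P-Q|$ and $b_1=\frac14(w-u)(1-a^2)$.

(ii) The strict lower bound follows from Lemmas 2.9 and 2.10. The integral in (i) is at most $1$, with equality only for $a=0$. So for $\rho=I/d$, part (i) bounds the first integrand in (7) by a quantity that depends only on $a_s$. This quantity is at most $\frac4\pi(1-a_s^2)$, and strictly smaller if $0<|a_s|<1$. The upper bound follows. Equality forces $a_s\in\{0,\pm1\}$ for almost every $s$, which means that $V$ is uniform on two points. In that case equality holds by (i). ∎

## 5. Convergence Rate in the Dimension

We return to fair coin weights and arbitrary shared states, and ask how much entanglement the limit in Theorem 2.4 requires.

**Theorem 5.1 (Rate of convergence).** *For fair coin weights and all $d\ge1$,*
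$$c\,d^{-10}\le\frac2\pi-b_d\le C\,d^{-1/2}.$$

*Proof.* See Appendix B. ∎

Thus no fixed dimension reaches $1/2+1/\pi$. In the limit $n\to\infty$, coming within $\eta$ of this value takes $\log d=\Theta(\log(1/\eta))$ entangled qubits per party. We have not tried to optimize the exponents.

The restriction $d=o(\sqrt n)$ enters only through Lemma 2.8. It can be removed when the output alphabet is much larger than in Assumption 2.2.

**Proposition 5.2 (Unrestricted dimension).** *For fair coin weights, if $n\to\infty$ and $\ln m/\ln n\to\infty$, then $\sup_d\beta_d(\mathsf W^{(n)})\to2/\pi$ in probability.*

*Proof.* See Appendix C. ∎

## 6. Conclusion and Discussion

On large random channels with nonconstant weights of finite variance, entanglement improves the transmission of a bit by an amount that does not vanish. For fair coin weights and $1\ll d\ll\sqrt n$, the optimal success probability tends to $1/2+1/\pi$, and two generic measurement bases are asymptotically optimal.

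Two questions remain open. First, with arbitrary shared states and general weights we only have bounds on $b_\infty$, and we do not know for which laws it equals $b_{\rm free}$. Second, when $m$ is proportional to $n$, our converse does not cover dimensions of order $\sqrt n$ or larger. A strategy may then have enough parameters to adapt to the realization of the channel.

## Appendix A: Proof of Lemma 2.8

Write $f_D(v)=\|\sum_xv_xD_x\|_1$. Since $\sum_x\|D_x\|_1\le2$, any two $n\times m$ arrays $v,v'$ satisfy
$$\Big|\sum_yf_D(v_{\cdot,y})-\sum_yf_D(v'_{\cdot,y})\Big|\le2\max_x\sum_y|v_{x,y}-v'_{x,y}| .\tag{8}$$
We use the following result of Bai and Yin [20, Lemma 2]. If $(X_{x,y})$ is an infinite i.i.d. array with finite variance and $n=O(m)$, then almost surely
$$\max_{x\le n}\Big|\frac1m\sum_{y\le m}X_{x,y}-\mathbb EX_{1,1}\Big|\to0 .$$

By this result and (8), replacing $\mathsf W^{(n)}_{x,y}$ with $V_{x,y}/m$ costs $o(1)$, uniformly over strategies. Replacing $V$ with $V\wedge K$, in both the sum and the expectation, costs at most $4\,\mathbb E(V-K)_++o(1)$. It therefore suffices to show, for weights in $[0,K]$, that almost surely
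$$\Xi_n:=\sup_{\mathcal S_{n,d_n}}\Big|\frac1m\sum_yf_D(V_{\cdot,y})-\mathbb Ef_D(V_{\cdot,1})\Big|\to0 .$$

Write $d=d_n$. The class of functions $f_D$ contains zero, so Gaussian symmetrization gives
$$\mathbb E\,\Xi_n\le\frac Cm\,\mathbb E\sup_D\sum_yg_yf_D(V_{\cdot,y}),$$
with independent standard Gaussians $g_y$. Moreover,
$$|f_D(v)-f_{D'}(v)|\le\sqrt d\,\Big\|\sum_xv_x(D_x-D'_x)\Big\|_2 .$$
Let $H_y$ be independent standard Gaussian vectors in the Euclidean space of Hermitian $d\times d$ matrices. The Sudakov–Fernique inequality, applied conditionally on the weights, gives
$$\mathbb E\,\Xi_n\le\frac{C\sqrt d}m\,\mathbb E\sup_D\sum_x\operatorname{tr}\Big[D_x\sum_yV_{x,y}H_y\Big]\le\frac{C\sqrt d}m\,\mathbb E\max_x\Big\|\sum_yV_{x,y}H_y\Big\| .$$

Given the weights, each matrix in the maximum is distributed as $H_1$ times a scalar that is at most $K\sqrt m$. The bound $\mathbb E\|H_1\|\le C\sqrt d$ and Gaussian concentration [21] yield
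$$\mathbb E\,\Xi_n\le CK\,\frac{d+\sqrt{d\ln n}}{\sqrt m}\to0 .$$
Changing one column changes $\Xi_n$ by at most $2K/m$. The bounded differences inequality gives $\mathbb P[\Xi_n\ge\mathbb E\,\Xi_n+\eta]\le e^{-m\eta^2/(2K^2)}$, and the Borel–Cantelli lemma completes the proof. ∎

## Appendix B: Proof of Theorem 5.1

*Lower bound on the gap.* Fix a strategy and keep the notation of Section 3.1, with $a=0$. Let $S(t)\ge0$ be the right side of (6) minus its left side. Then
$$\frac4\pi-\mathbb E\|Z\|_1=\frac1\pi\int_0^\infty S(t)\,dt .$$
For an eigenvalue $r$ of $\rho$ we have $-2\ln(1-\ell^2)=2r^2/t^2-3r^4/t^4+O(r^6/t^6)$. Since $\operatorname{tr}\rho=1$ and $\|Z\|_1\le2$, for $t\ge4$ we obtain
$$S(t)=\frac\delta{t^2}+\frac\Gamma{2t^4}+O(t^{-6}),\qquad\delta:=2\operatorname{tr}\rho^2-\mathbb E\operatorname{tr}Z^2,\quad\Gamma:=\mathbb E\operatorname{tr}Z^4-6\operatorname{tr}\rho^4 .\tag{9}$$
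All implied constants are absolute. We show that $\delta$ and $\Gamma$ cannot both be small.

Write $Z=X-Y$ with $X=\sum_x\varepsilon_x\rho_x$ and $Y=\sum_x\varepsilon_x\sigma_x$. Both have trace norm at most one, and $\operatorname{tr}X^2=\operatorname{tr}(\rho A\rho A)\le\operatorname{tr}\rho^2$. Hence
$$\delta=(\operatorname{tr}\rho^2-\mathbb E\operatorname{tr}X^2)+(\operatorname{tr}\rho^2-\mathbb E\operatorname{tr}Y^2)+2\sum_x\operatorname{tr}\rho_x\sigma_x$$
is a sum of three nonnegative terms, and $\delta\le2$. We also have
$$\|X^2-\rho^2\|_2^2\le\|A\rho A-\rho\|_2^2\le2(\operatorname{tr}\rho^2-\operatorname{tr}X^2),\qquad\|\rho_x\sigma_x\|_2^2\le\operatorname{tr}\rho_x\cdot\operatorname{tr}\rho_x\sigma_x .$$
By Cauchy–Schwarz,
$$\mathbb E\|X^2-\rho^2\|_2+\mathbb E\|Y^2-\rho^2\|_2+\sum_x\|\rho_x\sigma_x\|_2\le C\sqrt\delta .\tag{10}$$

In the expansion
$$\operatorname{tr}Z^4=\operatorname{tr}\big[X^4+Y^4+4X^2Y^2-4X^3Y-4XY^3+2(XY)^2\big],$$
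use (10) to replace $X^2$ and $Y^2$ by $\rho^2$, and note that $\mathbb E[XY]=\sum_x\rho_x\sigma_x$. This gives $\Gamma=2\,\mathbb E\operatorname{tr}[(XY)^2]+O(\sqrt\delta)$. Pairing the signs,
$$\mathbb E\operatorname{tr}[(XY)^2]=\chi+2\operatorname{Re}\operatorname{tr}\Big[\Big(\sum_x\rho_x\sigma_x\Big)^2\Big]-2\sum_x\operatorname{tr}[(\rho_x\sigma_x)^2],\qquad\chi:=\sum_{x,x'}\|\rho_x^{1/2}\sigma_{x'}^{1/2}\|_4^4 .$$
By (10) again, $\Gamma=2\chi+O(\sqrt\delta)$.

Next, $\operatorname{tr}\rho_x^2\sigma_{x'}^2\le\|\rho_x\|_2\|\sigma_{x'}\|_2\|\rho_x^{1/2}\sigma_{x'}^{1/2}\|_4^2$. Sum over $x,x'$, and use $\sum_x\rho_x^2=\mathbb EX^2$, $\sum_x\sigma_x^2=\mathbb EY^2$, (10) and Cauchy–Schwarz. This gives
$$\operatorname{tr}\rho^4-C\sqrt\delta\le\operatorname{tr}\big[\mathbb EX^2\,\mathbb EY^2\big]\le\sqrt\chi\,\operatorname{tr}\rho^2 .$$
Since $(\operatorname{tr}\rho^2)^3\le\operatorname{tr}\rho^4\le(\operatorname{tr}\rho^2)^2$ and $\operatorname{tr}\rho^2\ge1/d$,
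$$\chi\ge\Big(\frac{\operatorname{tr}\rho^4}{\operatorname{tr}\rho^2}\Big)^2-C\sqrt\delta\ge d^{-4}-C\sqrt\delta .$$
Inserting this into (9) and minimizing over $\delta\ge0$ gives $S(t)\ge d^{-4}t^{-4}-Ct^{-6}$. So $S(t)\ge\frac12d^{-4}t^{-4}$ for $t\ge Cd^2$, and $\int_0^\infty S(t)\,dt\ge c\,d^{-10}$.

*Upper bound on the gap.* By monotonicity we may take $d=2N$. Use the strategy of Lemma 2.9, for which $dZ$ is a difference of two reflections. Flipping an expected $O(\sqrt d)$ signs makes both reflections traceless, and changes $\mathbb E\|Z\|_1$ by $O(d^{-1/2})$.

After this change, $\|dZ\|_1=4\sum_{j\le N}\sin\theta_j$, where the $\theta_j$ are the principal angles between a fixed and a Haar-random $N$-dimensional subspace of $\mathbb C^{2N}$. The points $\lambda_j=\cos2\theta_j$ have joint density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2$ on $[-1,1]^N$ [18]. Their intensity is therefore $\sum_{k<N}(k+\frac12)P_k(\lambda)^2$, where $P_k$ is the Legendre polynomial. Thus
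$$\mathbb E\sum_j\sin\theta_j=\sum_{k<N}\int_0^\pi\sin\tfrac\phi2\,\big(k+\tfrac12\big)P_k(\cos\phi)^2\sin\phi\,d\phi .$$
The estimates of Bernstein and Stieltjes [19, Theorems 7.3.3 and 8.21.5] give, for $k\ge1$,
$$\big(k+\tfrac12\big)P_k(\cos\phi)^2\sin\phi=\frac{1+\sin((2k+1)\phi)}\pi+O\Big(1\wedge\frac1{k\sin\phi}\Big).$$
For $k\ge2$, the $k$th integral is therefore $2/\pi+O(k^{-1}\ln k)$. Altogether, $\mathbb E\|Z\|_1=4/\pi+O(d^{-1/2})$. ∎

## Appendix C: Proof of Proposition 5.2

The lower bound follows from Lemma 2.9 and the law of large numbers for a fixed strategy.

For the upper bound, let $\varepsilon^y=(V_{x,y}-1)_{x\in[n]}$. By Hoeffding's inequality and (8), we may replace $\mathsf W^{(n)}_{x,y}$ with $V_{x,y}/m$. We must therefore bound $\frac1m\sum_y\|Z(\varepsilon^y)\|_1$ uniformly over strategies of all dimensions. As before, we may assume $\rho>0$.

We first reduce to well-conditioned $\rho$. Fix $\Lambda\ge1$ and let $u$ be uniform on $[0,\Lambda]$. Let $\mathcal P_u$ be the pinching onto the spectral subspaces of $\ln\rho$ for the intervals $[u+j\Lambda,u+(j+1)\Lambda)$, $j\in\mathbb Z$. Put
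$$T=\rho(A-B)+(A-B)\rho,\qquad g(s)=\frac{1\wedge(|s|/\Lambda)}{2\cosh(s/2)},$$
so that $\|T\|_1\le4$. In an eigenbasis of $\rho$ with eigenvalues $r_i$, the matrix $Z-\mathbb E_u\mathcal P_u(Z)$ has entries $g(\ln(r_i/r_j))\,T_{ij}$. Writing $g(s)=\int\hat g(\theta)e^{i\theta s}d\theta$, this matrix equals $\int\hat g(\theta)\rho^{i\theta}T\rho^{-i\theta}d\theta$. Its trace norm is at most
$$4\|\hat g\|_{L^1}\le C(\|g\|_{L^2}+\|g'\|_{L^2})\le C/\Lambda .$$
Hence $\|Z\|_1\le\mathbb E_u\|\mathcal P_u(Z)\|_1+C/\Lambda$. The blocks of a pinched strategy are multiples of strategies, with coefficients summing to one. At a cost of $C/\Lambda$, we may thus assume that $\rho$ has condition number at most $e^\Lambda$.

For such a strategy in dimension $d$, we have $\|dZ\|\le2e^\Lambda$. Choose a polynomial $p$, of degree $k=k(\Lambda)$, that is within $1/\Lambda$ of the absolute value on $[-2e^\Lambda,2e^\Lambda]$. Then $f(\varepsilon)=\frac1d\operatorname{tr}p(dZ(\varepsilon))$ has degree at most $k$, is within $1/\Lambda$ of $\|Z(\varepsilon)\|_1$, and satisfies $|f|\le3$. By Parseval's identity and Cauchy–Schwarz,
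$$\Big|\frac1m\sum_yf(\varepsilon^y)-\mathbb Ef\Big|^2\le9\sum_{\substack{J\subset[n]\\1\le|J|\le k}}\Big(\frac1m\sum_y\prod_{x\in J}\varepsilon_x^y\Big)^2 .$$
The right side does not depend on the strategy, and its expectation is at most $9(n+1)^k/m\to0$. Theorem 3.1 gives $\mathbb Ef\le4/\pi+1/\Lambda$. Letting $n\to\infty$ and then $\Lambda\to\infty$ completes the proof. ∎
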